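# VarGrad and the Optimal Control Variate: Sharp Variance Bounds for Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much variance the leave-one-out gradient estimator VarGrad loses against the score function estimator with optimal control variate coefficients. Richter et al. (2020) bounded the error in the coefficients under a bounded density ratio, and compared VarGrad with Reinforce for a sufficiently large number of samples $S$. We bound the ratio of total variances itself, for every $S\ge2$ and every finite-variance model, using only properties of the variational family. We find the worst-case ratio up to a term inversely proportional to an effective dimension, and we find it exactly for high-dimensional mean-field Gaussians. For continuous families, we then prove that no unbiased black-box estimator based on $S$ independent samples has a worst-case ratio below $S/(S-1)$. As the effective dimension grows, VarGrad attains this limit on models whose log-ratio has bounded kurtosis, and a weighted form of VarGrad attains it on all models.

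## 1 Introduction

Stochastic optimisation in variational inference (VI) relies on Monte Carlo estimates of the gradient of the evidence lower bound (ELBO). Given a model $p(x,z)$ and a variational family $q_\phi(z)$, the score function method (Williams, 1992) provides such an estimate from evaluations of $\log p(x,z)$ alone. Its variance can be reduced with control variates, but the optimal coefficients are intractable. The estimator of Salimans and Knowles (2014) and Kool et al. (2019) replaces them by a leave-one-out average.

Richter et al. (2020) named this estimator *VarGrad* and argued that it is nearly optimal. Their main bound (Proposition 2) concerns the difference $\delta_i$ between the optimal coefficient and the expected VarGrad coefficient. If $q_\phi(z)/p(z\mid x)<C$ for all $z$, it states that

$$\delta_i^2\le 4C\,\mathrm{Kurt}[\partial_{\phi_i}\log q_\phi]\;\mathrm{KL},\qquad \mathrm{KL}=\mathrm{KL}\big(q_\phi(z)\,\|\,p(z\mid x)\big).\tag{1}$$

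They also show that VarGrad improves on Reinforce for large $S$ when $\delta_i/\mathrm{ELBO}<1/2$.

These results leave near-optimality open, for two reasons. First, $C\ge e^{\mathrm{KL}}$, so the bound (1) grows exponentially when the KL divergence is proportional to the dimension. Second, a small value of $\delta_i/\mathrm{ELBO}$ does not imply a nearly optimal variance. Adding a constant to $\log p(x,z)$ makes this quotient as small as we like, and it changes neither the variance of VarGrad nor the optimal variance.

In this paper we compare the two variances directly. Our bounds involve the kurtosis of the score and an *effective dimension* $N$. For mean-field families with comparable factors, $N$ is of the order of the latent dimension $D$.

We first treat the coefficients. We replace $4C$ in (1) by $2+\log C$ and gain a further factor $1/N$ on average over the coordinates. We then remove the density ratio assumption altogether. For example, for the Gaussian location family the error in the coefficients inflates the variance by at most $D/(D-2)$, whatever the model, and this constant is exact.

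We then treat finite $S$. For continuous families, the worst-case variance ratio of VarGrad is

$$1+\frac1{\alpha(S-1)}+O(1/N),$$

where $\alpha$ is the infimum of the squared norm of the score divided by its mean. Finally, we show that the best worst-case ratio among all unbiased black-box estimators, linear or not, is

$$\frac S{S-1}\,\big(1+O(1/N)\big),$$

and we give an estimator that achieves it.

## 2 Background

In this section we fix notation and recall the variances of the estimators under study.

Fix $\phi\in\mathbb R^d$ and write $q=q_\phi$. Expectations are under $q$ unless stated otherwise. Define

$$B=\nabla_\phi\log q_\phi(z),\qquad F_i=\mathbb E B_i^2,\qquad W=|B|^2,\qquad \tau=\mathbb EW=\sum_iF_i .$$

We assume that $\mathbb EB=0$ and $F_i>0$. As in Richter et al. (2020), the kurtoses $\kappa_i=\mathbb EB_i^4/F_i^2$ are assumed finite. We put $\kappa=\max_i\kappa_i$.

The model enters only through the log-ratio

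$$f(z)=\log\frac{q(z)}{p(x,z)},\qquad m=\mathbb Ef=-\mathrm{ELBO},\qquad \sigma^2=\operatorname{Var}f .$$

The quantity to be estimated is $g=\mathbb E[fB]$, the gradient of the KL divergence.

Let $\mathcal F_\infty$ be the class of all $f$ with $\mathbb E[f^2(1+W)]<\infty$. This condition makes the variances below finite, and "every model" refers to this class. Let $\mathcal F_K\subset\mathcal F_\infty$ be the subclass with $\mathbb E(f-m)^4\le K\sigma^4$. Any bounded $f$ comes from a model, namely $p(x,z)=q(z)e^{-f(z)}$.

The variance of a random vector always means its total variance, $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

Let $z^{(1)},\dots,z^{(S)}$ be independent samples from $q$, with $S\ge2$. A superscript $(s)$ denotes evaluation at $z^{(s)}$. The score function estimator with coefficients $a\in\mathbb R^d$ is

$$\frac1S\sum_s(f^{(s)}\mathbf 1-a)\odot B^{(s)}.$$

We denote its variance by $V(a)/S$. The choice $a=0$ gives $\widehat g_{\rm Reinforce}$. Expanding the square shows that

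$$V(a)=V^*+\sum_iF_i(a_i-a_i^*)^2,\qquad a_i^*=\frac{\mathbb E[fB_i^2]}{F_i}=m+\delta_i,\qquad \delta_i=\frac{\operatorname{Cov}(f,B_i^2)}{F_i}.\tag{2}$$

The *oracle estimator* uses $a^*$ and has variance $V^*/S$. The cost of using $m$ in every coordinate instead is

$$\Delta:=\sum_iF_i\delta_i^2=V_0-V^*,\qquad V_0:=V(m\mathbf 1)=\mathbb E[(f-m)^2W]-|g|^2.\tag{3}$$

VarGrad is the sample covariance

$$\widehat g_{\rm VarGrad}=\frac1{S-1}\sum_s(f^{(s)}-\bar f)B^{(s)},\qquad \bar f=\frac1S\sum_sf^{(s)}.$$

It is unbiased. The classical formula for the variance of a sample covariance (see, e.g., Han and Hu, 2026) gives

$$S\operatorname{Var}\widehat g_{\rm VarGrad}=V_0+\frac{\tau\sigma^2+|g|^2}{S-1}.\tag{4}$$

## 3 The Effective Dimension and a Weighted Form of VarGrad

This section introduces the quantities that appear in our bounds, and then the weighted estimator.

### 3.1 The Effective Dimension

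**Definition 1.** Let $\sim$ be a reflexive, symmetric relation on $\{1,\dots,d\}$ such that each $B_i$ is independent of the vector $(B_j)_{j\not\sim i}$. The *effective dimension* is

$$N=\frac\tau\lambda,\qquad\text{where}\quad \lambda=\max_i\sum_{j\sim i}F_j .$$

The complete relation is always allowed and gives $N=1$. In a mean-field family we can relate the parameters that belong to the same factor. If factor $j$ contributes $\tau_j$ to $\tau$, then $N=\sum_j\tau_j/\max_j\tau_j$. Section 6 shows that $N$ is also of order $D$ for full-covariance Gaussians in suitable coordinates.

The next lemma says that a single function cannot be strongly correlated with many coordinates of the score, or with their squares.

**Lemma 1.** For every $h\in L^2(q)$,

$$|\mathbb E[hB]|^2\le\lambda\operatorname{Var}h,\qquad \sum_i\frac{\operatorname{Cov}(h,B_i^2)^2}{F_i}\le(\kappa-1)\lambda\operatorname{Var}h .$$

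Moreover, $\operatorname{Var}W\le(\kappa-1)\lambda\tau$.

*Proof.* See Appendix A.1. ∎

Two further constants describe how small the score can be:

$$\alpha=\frac{\operatorname{ess\,inf}W}{\tau}\in[0,1],\qquad H=\tau\,\mathbb E[1/W]\in[1,\infty].$$

If $\alpha>0$, Lemma 1 gives

$$H-1=\mathbb E\,\frac{(W-\tau)^2}{\tau W}\le\frac{\kappa-1}{\alpha N}.\tag{5}$$

None of $\kappa$, $N$, $\alpha$ and $H$ depends on the model.

### 3.2 Weighted VarGrad

A sample with a small score contributes little to the oracle estimator, however extreme its log-ratio. In VarGrad, the same sample shifts the baseline of all the other samples. To correct this, we weight each sample's contribution to the baseline by the norm of its score:

$$\widehat g_{\rm w}=\frac1{S(S-1)}\sum_{s\ne r}\omega^{(r)}\big(f^{(s)}-f^{(r)}\big)B^{(s)},\qquad \omega=\frac{|B|}{b},\quad b=\mathbb E|B| .\tag{6}$$

The estimator is unbiased because $\mathbb E\omega=1$ and $\mathbb EB=0$. Setting $\omega\equiv1$ recovers VarGrad. The double sum equals

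$$\Big(\sum_r\omega^{(r)}\Big)\sum_sf^{(s)}B^{(s)}-\Big(\sum_r\omega^{(r)}f^{(r)}\Big)\sum_sB^{(s)},$$

so it costs $O(Sd)$ operations once the scores are available. The constant $b$ requires no model evaluations, and replacing it by another positive constant only rescales the estimator.

## 4 Analytical Results

We analyse the coefficients in Section 4.1 and the variance of VarGrad in Section 4.2. Section 4.3 considers all unbiased black-box estimators.

### 4.1 Analysis of the Control Variate Coefficients

We begin with a bound under the assumptions of (1).

**Proposition 1.** Suppose that $q(z)/p(z\mid x)\le C$ for all $z$. Then $\sigma^2\le(2+\log C)\,\mathrm{KL}$, and

$$\delta_i^2\le(2+\log C)(\kappa_i-1)\,\mathrm{KL},\qquad \sum_i\frac{F_i}\tau\,\delta_i^2\le\frac{(2+\log C)(\kappa-1)\,\mathrm{KL}}{N}.$$

*Proof.* See Appendix A.2. ∎

The next result drops the density ratio assumption. It measures the error in the coefficients against the optimal variance.

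**Theorem 1.** Let $r^*\in[0,\infty]$ be the smallest constant such that $\Delta\le r^*V^*$ for every model. Then $r^*\ge H-1$. If $N>14\kappa$, then also

$$r^*\le\frac{2N(H-1)+22\kappa}{N-14\kappa}.$$

*Proof.* See Appendix A.4. ∎

**Remark 1.** Consider a sequence of families with $N/\kappa\to\infty$. By Theorem 1, the expected VarGrad coefficient is asymptotically optimal, uniformly over all models, if and only if $H\to1$. If $\kappa$ and $1/\alpha$ are bounded, then (5) gives $r^*=O(1/N)$. The size of the KL divergence plays no role.

### 4.2 Variance of the Estimator

**Definition 2.** The *oracle ratio* $\rho(\widehat g;\mathcal F)$ of an estimator $\widehat g$ on a class $\mathcal F$ is the smallest $\rho\in[0,\infty]$ such that

$$\operatorname{Var}\widehat g\le\rho\,V^*/S\qquad\text{for all }f\in\mathcal F.$$

**Theorem 2.** Let $S\ge2$. Put $v_\infty=\alpha$, and for $1\le K<\infty$ put

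$$v_K=\max\Big\{\alpha,\;1-\sqrt{(K-1)(\kappa-1)/N}\Big\}.$$

If $Nv_K>\kappa$, then

$$\rho(\widehat g_{\rm VarGrad};\mathcal F_K)\le1+\frac1{Nv_K-\kappa}\Big(\kappa-1+\frac{N+1}{S-1}\Big).\tag{7}$$

If $q$ has no atoms, then for every value of $N$,

$$\rho(\widehat g_{\rm VarGrad};\mathcal F_\infty)\ge1+\frac1{\alpha(S-1)},\tag{8}$$

where the right-hand side is infinite if $\alpha=0$.

*Proof.* See Appendix A.5. ∎

**Remark 2.** If $q$ has no atoms and $\alpha N\ge2\kappa$, the two bounds give

$$\rho(\widehat g_{\rm VarGrad};\mathcal F_\infty)=1+\frac1{\alpha(S-1)}+O\Big(\frac\kappa{\alpha^2N}\Big),$$

with an absolute implied constant. For fixed finite $K$ and $\kappa$, the right-hand side of (7) tends to $S/(S-1)$ as $N\to\infty$, whatever the value of $\alpha$.

We can also locate the number of samples at which VarGrad overtakes Reinforce.

**Proposition 2.** Let $\sigma>0$. Then $\operatorname{Var}\widehat g_{\rm VarGrad}\le\operatorname{Var}\widehat g_{\rm Reinforce}$ whenever

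$$\frac{|\mathrm{ELBO}|}\sigma\ge\sqrt{\frac{1+1/N}{S-1}}+2\sqrt{\frac{\kappa-1}N}.$$

The reverse inequality holds strictly whenever

$$\frac{|\mathrm{ELBO}|}\sigma<\frac1{\sqrt{S-1}}-\sqrt{\frac{\kappa-1}N}.$$

In particular, suppose that $p(x)\le1$, that $q(z)/p(z\mid x)\le C$, and that $\mathrm{KL}\ge c\,(2+\log C)$ for some $c>0$. Then VarGrad is at least as good as Reinforce for all $S\ge1+8/c$ and $N\ge16(\kappa-1)/c$.

*Proof.* See Appendix A.6. ∎

**Remark 3.** It is necessary to sum the variance over the coordinates. Corollary 1 of Richter et al. (2020) asserts that VarGrad is at least as good as Reinforce in each coordinate for large $S$ and $D$, provided that the density ratio and the kurtosis are bounded and that the KL divergence increases strictly with $D$. Appendix B.3 gives a counterexample to that statement.

### 4.3 Optimality among Black-Box Estimators

A *black-box estimator* is a measurable function of the independent samples $z^{(1)},\dots,z^{(S)}\sim q$, the values $f^{(1)},\dots,f^{(S)}$, and independent auxiliary randomness. It may be nonlinear, and it may depend on the variational family in any way. It is *unbiased on* $\mathcal F$ if its expectation is $\mathbb E[fB]$ for all $f\in\mathcal F$.

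**Theorem 3.** Let $S\ge2$.

(a) If $q$ has no atoms and $3<K\le\infty$, then every black-box estimator $\widehat g$ that is unbiased on $\mathcal F_K$ satisfies

$$\rho(\widehat g;\mathcal F_K)\ge \frac S{S-1}.$$

(b) If $q$ has finite support, then every black-box estimator $\widehat g$ that is unbiased on $\mathcal F_\infty$ satisfies

$$\rho(\widehat g;\mathcal F_\infty)\ge \frac S{S-1}-S\max_zq(z).$$

*Proof.* See Appendix A.7. ∎

By Remark 2, VarGrad asymptotically attains the bound in (a) for every finite $K>3$. By (8), it does not attain the bound for $K=\infty$ unless $\alpha\to1$. The weighted estimator does, with no condition on $\alpha$ or $H$.

**Theorem 4.** If $S\ge2$ and $N>14\kappa$, then

$$\rho(\widehat g_{\rm w};\mathcal F_\infty)\le\frac S{S-1}\Big(1+\frac{16\kappa}{N-14\kappa}\Big).$$

*Proof.* See Appendix A.8. ∎

## 5 Related Work

The closest work is Richter et al. (2020), from which we take the problem, the decomposition $a^*=m\mathbf 1+\delta$ and the kurtosis assumption. The estimate for $\sigma^2$ in Proposition 1 is of a classical type (Wong and Shen, 1995; Ghosal et al., 2000). The new element in that proposition is the factor $1/N$.

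Optimal baselines were studied by Weaver and Tao (2001) and Greensmith et al. (2004). Coordinatewise versions appear in Peters and Schaal (2008) and Ranganath et al. (2014). Keane and Gao (2022) prove that the mean baseline is an optimal scalar baseline when the norm of the score is constant. They suggest that it should be close to optimal when the norm is nearly constant, and they give examples in which it is arbitrarily worse. Theorem 1 identifies $H$ as the relevant measure of constancy, against the stronger coordinatewise oracle.

Titsias and Shi (2022) observe that the leave-one-out estimator has variance at least $V_0/S$. Zhou et al. (2026) analyse it as a U-statistic and derive large-sample oracle and optimality properties, with the exact mean baseline as their oracle. Han and Hu (2026) give exact variance formulas for this estimator and for constant baselines, in terms of joint moments of the reward and the score. Our bounds on the oracle ratio over $\mathcal F_\infty$ hold at fixed $S$ and contain no moments of $f$, and Theorem 3 is not restricted to baseline estimators.

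Plug-in estimates of the optimal scalar baseline weight the samples by the *squared* norm of the score and normalise by a random sum (see, e.g., Huang et al., 2026). The estimator (6) uses the first power and a deterministic normaliser. This keeps it unbiased and makes the noise in its baseline comparable to $V^*$.

Our proofs use the decomposition of Hoeffding (1948) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

## 6 Examples

We now evaluate the bounds for common variational families.

**Gaussian families.** Let $\epsilon\sim\mathcal N(0,I_D)$ be the standardised latent variable, and let $R=|\epsilon|^2$. We use parameter coordinates in which the Fisher information at $\phi$ is the identity. The location family has scores $\epsilon_j$. The mean-field family also has the scores $(\epsilon_j^2-1)/\sqrt2$. The full-covariance family has, in addition, $\epsilon_j\epsilon_l$ for $j<l$. We relate two scores when they share a coordinate of $\epsilon$.

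| Family | $W$ | $\tau$ | $\kappa$ | $N$ | $\alpha$ |
|---|---|---|---|---|---|
| Location | $R$ | $D$ | $3$ | $D$ | $0$ |
| Mean-field | $(D+\sum_j\epsilon_j^4)/2$ | $2D$ | $15$ | $D$ | $1/4$ |
| Full covariance | $(D+R^2)/2$ | $D(D+3)/2$ | $15$ | $\ge D/4$ | $1/(D+3)$ |

In all three cases $H=1+O(1/D)$. For the mean-field family this follows from (5). For the other two it follows from $\mathbb ER^{-1}=1/(D-2)$ and $\mathbb ER^{-2}=1/((D-2)(D-4))$. Hence $r^*=O(1/D)$. Two of the constants can be found exactly.

**Proposition 3.** Use the coordinates above.

(a) For the location family, $r^*=2/(D-2)$ if $D\ge3$, and $r^*=\infty$ if $D\le2$.

(b) There is an absolute constant $c_0$ such that, for the mean-field family with $D\ge c_0S$,

$$\rho(\widehat g_{\rm VarGrad};\mathcal F_\infty)=\frac{S+3}{S-1}.$$

*Proof.* See Appendices B.1 and B.2. ∎

For instance, with $S=4$ and large $D$, VarGrad for the mean-field family loses a factor $7/3$ in the worst case, while the best possible factor tends to $4/3$. For the full-covariance family, (8) shows that VarGrad loses at least $1+(D+3)/(S-1)$ in the worst case. The weighted estimator still loses only $\frac S{S-1}(1+O(1/D))$.

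**Bernoulli families.** Take $D$ independent Bernoulli variables, parameterised by their logits, with success probabilities in $[\pi_0,1-\pi_0]$. Then $\kappa\le1/\pi_0$, $N\ge2\pi_0D$ and $\alpha\ge\pi_0$. The correction term in Theorem 3(b) is at most $S(1-\pi_0)^D$.

## 7 Conclusions

We have bounded the variance of VarGrad by an explicit multiple of the optimal variance, for every model and every sample size, and shown that the leading constant is sharp. In high effective dimension, the unavoidable cost of not knowing the optimal coefficients is the factor $S/(S-1)$, and weighted VarGrad pays no more than this.

The upper bounds require a large effective dimension. In amortised inference they therefore apply to gradients with respect to the local variational parameters, rather than the shared network weights. The lower bound concerns independent samples from $q$ and does not cover antithetic or adaptive sampling. We leave both extensions for future work.

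---

# Supplementary Material

## A Proofs of the Results

Throughout, $\|\cdot\|_p$ denotes the norm of $L^p(q)$.

### A.1 Proof of Lemma 1

Suppose that $X_i$ is a centred function of $B_i$ with $\mathbb EX_i^2\le kF_i$. If $i\not\sim j$, then $X_i$ and $X_j$ are independent. Hence, for $u\in\mathbb R^d$,

$$\operatorname{Var}\Big(\sum_iu_iX_i\Big)\le k\sum_{i\sim j}|u_iu_j|\sqrt{F_iF_j}\le\frac k2\sum_{i\sim j}(u_i^2F_j+u_j^2F_i)\le k\lambda|u|^2,\tag{9}$$

where the sums run over ordered pairs. Applying Cauchy–Schwarz to $\mathbb E[h\sum_iu_iX_i]$ and maximising over unit vectors $u$ gives

$$\sum_i(\mathbb E[hX_i])^2\le k\lambda\operatorname{Var}h .$$

The first claim is the case $X_i=B_i$, $k=1$. The second is the case $X_i=(B_i^2-F_i)/\sqrt{F_i}$, $k=\kappa-1$. The third is (9) for this second choice, with $u_i=\sqrt{F_i}$. ∎

Taking $h=f$ in the lemma gives

$$|g|^2\le\lambda\sigma^2,\qquad\Delta\le(\kappa-1)\lambda\sigma^2.\tag{10}$$

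### A.2 Proof of Proposition 1

Let $\ell=\log(q(z)/p(z\mid x))$, so that $\ell\le\log C$. Note that $C\ge1$.

For $\ell\le0$ we have $e^{-\ell}-1+\ell\ge\ell^2/2$. For $\ell\ge0$, the inequality $\tanh(\ell/2)\le\ell/2$ is equivalent to $e^{-\ell}\ge(2-\ell)/(2+\ell)$, which gives $e^{-\ell}-1+\ell\ge\ell^2/(2+\ell)$. In both cases,

$$\ell^2\le(2+\log C)(e^{-\ell}-1+\ell).$$

Since $\mathbb Ee^{-\ell}\le1$ and $f-\ell$ is constant,

$$\sigma^2\le\mathbb E\ell^2\le(2+\log C)\,\mathrm{KL}.$$

Cauchy–Schwarz gives $\delta_i^2\le(\kappa_i-1)\sigma^2$, and (10) gives $\Delta/\tau\le(\kappa-1)\sigma^2/N$. ∎

### A.3 A Lower Bound on the Optimal Variance

Theorems 1 and 4 both rest on the fact that the scalar baseline $\mathbb E[\omega f]$ is nearly optimal for every model. Set

$$h=f-\mathbb E[\omega f],\quad y=\omega h,\quad Y=hB,\quad Q=\mathbb E|Y|^2,$$

$$\eta=\omega-1,\quad\chi=\mathbb E\eta^2,\quad\nu=\lambda/b^2.$$

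Then

$$\mathbb Ey=\mathbb E\eta=0,\qquad \mathbb EY=g,\qquad \mathbb Ey^2=Q/b^2,\qquad \tau/b^2=1+\chi .$$

**Lemma 2.** If $N>\kappa$, then

$$\nu\le\frac1{N-\kappa},\qquad\chi\le(\kappa-1)\nu,\qquad V^*\ge(1-13\kappa\nu)\,Q .$$

*Proof.* By Lemma 1,

$$b^2\chi=\tau-b^2\le\mathbb E(|B|-\sqrt\tau)^2\le\frac{\operatorname{Var}W}\tau\le(\kappa-1)\lambda .$$

This gives the first two claims.

Applying (2) with $a=\mathbb E[\omega f]\mathbf 1$ gives

$$V^*=Q-|g|^2-G,\qquad G:=\sum_i\frac{(\mathbb E[hB_i^2])^2}{F_i}.$$

We bound $|g|^2$ and $G$ by writing $h=y-\eta h$. Lemma 1 and Cauchy–Schwarz give

$$|\mathbb E[yB]|^2\le\nu Q,\qquad|\mathbb E[\eta Y]|^2\le\chi Q.\tag{11}$$

Since $g=\mathbb E[yB]-\mathbb E[\eta Y]$, we obtain $|g|^2\le2(\nu+\chi)Q\le2\kappa\nu Q$.

Similarly, $\mathbb E[hB_i^2]=\mathbb E[yB_i^2]-\mathbb E[\eta B_iY_i]$. For the first term, Lemma 1 gives

$$\sum_i\frac{(\mathbb E[yB_i^2])^2}{F_i}\le(\kappa-1)\nu Q .$$

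For the second term, put

$$L_i=\Big(\sum_{j\sim i}B_j^2\Big)^{1/2},\qquad M_i=\Big(\sum_{j\not\sim i}B_j^2\Big)^{1/2}.$$

Then $0\le|B|-M_i\le L_i$, and $M_i$ is independent of $B_i$. We have $\mathbb EL_i^2\le\lambda$. We also have $\mathbb E[L_i^2B_i^2]\le\kappa\lambda F_i$, because $\mathbb E[B_i^2B_j^2]\le\kappa F_iF_j$. Therefore

$$b\,\|\eta B_i\|_2\le\|M_i-b\|_2\sqrt{F_i}+\|L_iB_i\|_2\le\big(b\sqrt\chi+\sqrt\lambda+\sqrt{\kappa\lambda}\big)\sqrt{F_i}.$$

Using Cauchy–Schwarz and $\sum_i\mathbb EY_i^2=Q$, we find

$$\sum_i\frac{(\mathbb E[\eta B_iY_i])^2}{F_i}\le\big(\sqrt{\kappa-1}+1+\sqrt\kappa\big)^2\nu Q .$$

The triangle inequality in $\mathbb R^d$ and the bound $2\sqrt{\kappa-1}+1\le\sqrt{5\kappa}$ now give

$$G\le(\sqrt5+1)^2\kappa\nu Q\le11\kappa\nu Q.\tag{12}$$

Together with the bound on $|g|^2$, this proves the last claim. ∎

### A.4 Proof of Theorem 1

*Upper bound.* We may assume $H<\infty$, so that $|B|>0$ almost surely. We use the notation of Appendix A.3.

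Since $\mathbb Ey=0$, we have $\mathbb Eh=\operatorname{Cov}(y,1/\omega)$. By Jensen's inequality, $\mathbb E[1/|B|]\ge1/b\ge1/\sqrt\tau$. Hence

$$(\mathbb Eh)^2\le Q\operatorname{Var}(1/|B|)\le Q\,(H-1)/\tau .$$

Now $\delta_i=\mathbb E[hB_i^2]/F_i-\mathbb Eh$. By (12) and Lemma 2,

$$\Delta\le2G+2\tau(\mathbb Eh)^2\le\frac{22\kappa\nu+2(H-1)}{1-13\kappa\nu}\,V^*\le\frac{22\kappa+2N(H-1)}{N-14\kappa}\,V^* .$$

*Lower bound.* Suppose that $r^*<\infty$. For $\zeta>0$ put

$$m_\zeta=\mathbb E\frac1{W+\zeta},\qquad c_\zeta=\frac1\tau\,\mathbb E\frac W{W+\zeta}\in[0,1/\tau],\qquad f=\frac1{W+\zeta}-c_\zeta .$$

This $f$ is bounded and satisfies $\mathbb E[fW]=0$. It follows that

$$\Delta\ge V_0-V(0)=\tau(m_\zeta-c_\zeta)^2,\qquad V^*\le\mathbb E[f^2W]\le m_\zeta-\tau c_\zeta^2 .$$

Therefore $\tau(m_\zeta-c_\zeta)^2\le r^*(m_\zeta-\tau c_\zeta^2)$.

As $\zeta\downarrow0$, $m_\zeta$ increases to $H/\tau$, so this inequality forces $H<\infty$. Then $W>0$ almost surely and $c_\zeta\to1/\tau$. In the limit we obtain $(H-1)^2\le r^*(H-1)$, and hence $r^*\ge H-1$. ∎

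### A.5 Proof of Theorem 2

For every model, $\mathbb E[(f-m)^2W]\ge\alpha\tau\sigma^2$. If $f\in\mathcal F_K$ with $K$ finite, then Cauchy–Schwarz and Lemma 1 also give

$$\mathbb E[(f-m)^2W]=\tau\sigma^2+\operatorname{Cov}\big((f-m)^2,W\big)\ge\tau\sigma^2-\sigma^2\sqrt{(K-1)(\kappa-1)\lambda\tau}.$$

Thus $\mathbb E[(f-m)^2W]\ge v_K\tau\sigma^2$ on $\mathcal F_K$. By (3) and (10),

$$V^*=\mathbb E[(f-m)^2W]-|g|^2-\Delta\ge\lambda\sigma^2(Nv_K-\kappa).$$

By (4) and (10),

$$S\operatorname{Var}\widehat g_{\rm VarGrad}-V^*=\Delta+\frac{\tau\sigma^2+|g|^2}{S-1}\le\lambda\sigma^2\Big(\kappa-1+\frac{N+1}{S-1}\Big).$$

These two inequalities give (7).

For (8), fix $\zeta>0$. The set $\{W\le\alpha\tau+\zeta\}$ has positive probability. Since $q$ has no atoms, it has subsets $A$ of arbitrarily small probability $\pi>0$. For $f=1_A$,

$$V^*\le V(0)\le\pi(\alpha\tau+\zeta),\qquad S\operatorname{Var}\widehat g_{\rm VarGrad}-V^*\ge\frac{\tau\pi(1-\pi)}{S-1}.$$

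Letting $\pi\to0$ and then $\zeta\to0$ proves (8). ∎

### A.6 Proof of Proposition 2

We have $V(0)-V_0=\tau m^2+2m\operatorname{Cov}(f,W)$. By (4),

$$S\big(\operatorname{Var}\widehat g_{\rm Reinforce}-\operatorname{Var}\widehat g_{\rm VarGrad}\big)=\tau m^2+2m\operatorname{Cov}(f,W)-\frac{\tau\sigma^2+|g|^2}{S-1}.$$

Put $u=|m|/\sigma$ and $k=\sqrt{(\kappa-1)/N}$. Lemma 1 gives $|\operatorname{Cov}(f,W)|\le k\tau\sigma$ and $|g|^2\le\tau\sigma^2/N$. After division by $\tau\sigma^2$, the expression above therefore lies between

$$u(u-2k)-\frac{1+1/N}{S-1}\qquad\text{and}\qquad(u+k)^2-\frac1{S-1}.$$

The first condition in the proposition makes the lower bound nonnegative. The second makes the upper bound negative.

Under the additional assumptions, $m=\mathrm{KL}-\log p(x)\ge\mathrm{KL}$, so Proposition 1 gives $u\ge\sqrt c$. The conditions on $S$ and $N$ make each of the two terms in the sufficient condition at most $\sqrt c/2$. ∎

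### A.7 Proof of Theorem 3

Let $\rho$ be the oracle ratio of $\widehat g$, which we may assume finite. We average over random piecewise constant models with a diffuse additive constant.

**Step 1: the models.** Take a finite partition $A_1,\dots,A_n$ of the latent space with $\pi_j=q(A_j)>0$. Define

$$\pi=\max_j\pi_j,\qquad\beta_j=\mathbb E[B\mid A_j],\qquad\tau'=\sum_j\pi_j|\beta_j|^2\le\tau .$$

In case (a), there is a sequence of partitions with $\pi\to0$ and $\tau'\to\tau$. To obtain one, approximate $B$ in $L^2$ by simple functions and subdivide their level sets. In case (b), use the partition into points, for which $\tau'=\tau$.

For $(c,\xi)\in\mathbb R\times\mathbb R^n$, let $f=c+\xi_j$ on $A_j$. Then

$$g=\sum_j\pi_j\xi_j\beta_j,\qquad V^*\le V(c\mathbf 1)\le\sum_j\xi_j^2\,\mathbb E[W1_{A_j}].\tag{13}$$

**Step 2: the prior.** In case (a), let $\mu(\xi)=(\sum_j\pi_j\xi_j^k)_{k=1}^4$. Near the point $(0,1,0,3)$, the kurtosis of $f$ is a continuous function of $\mu(\xi)$, and its value at that point is $3$. Fix a smooth, compactly supported $\Psi:\mathbb R^4\to[0,1]$ that equals $1$ near this point and is supported where the variance is positive and the kurtosis is below $K$. Put $\psi=\Psi\circ\mu$. Then

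$$|\partial_j\psi|\le C_1\pi(1+|\xi_j|^3),$$

where $C_1$ depends only on $\Psi$. In case (b), put $\psi\equiv1$.

Let $\gamma_n$ be the standard Gaussian density on $\mathbb R^n$, and let $Z=\int\psi^2\gamma_n$. Under $\gamma_n$, the vector $\mu(\xi)$ has mean $(0,1,0,3)$ and variance $O(\pi)$. By Chebyshev's inequality, $Z\to1$ in case (a) as $\pi\to0$. In case (b), $Z=1$.

Draw $c\sim\mathcal N(0,L^2)$ and $\xi\sim\psi^2\gamma_n/Z$, independently of each other and of the samples. Let $\Pi$ be their joint density, and write $\mathbf E$ for the expectation over all sources of randomness. Almost surely, $f$ belongs to the class under consideration. Since $\psi^2\le1$, unbiasedness and (13) give

$$\mathbf E|\widehat g|^2\le\frac\rho S\,\mathbf EV^*+\mathbf E|g|^2\le\Big(\frac\rho S+\pi\Big)\frac\tau Z.\tag{14}$$

**Step 3: integration by parts.** On $\{\Pi>0\}$ define

$$t_0=-\partial_c\log\Pi=\frac c{L^2},\qquad t_j=-\partial_{\xi_j}\log\Pi=\xi_j-\frac{2\partial_j\psi}\psi .$$

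These variables are square integrable, and $\nabla\Pi=0$ wherever $\Pi=0$. Integration by parts gives $\mathbf E[\xi_lt_j]=1_{\{l=j\}}$ for $1\le j,l\le n$. By (13) and unbiasedness,

$$\tau'=\mathbf E\Big[g\cdot\sum_{j=1}^n\beta_jt_j\Big]=\mathbf E\Big[\widehat g\cdot\sum_{j=1}^n\beta_jt_j\Big].\tag{15}$$

Let $j(s)$ be the index of the cell containing $z^{(s)}$. Put $J=\{j(1),\dots,j(S)\}$ and $\bar\beta=\frac1S\sum_s\beta_{j(s)}$.

Condition on the samples and on the auxiliary randomness. Then $\widehat g$ depends on $(c,\xi)$ only through $(c+\xi_j)_{j\in J}$. It is therefore constant in each direction $\partial_{\xi_j}$ with $j\notin J$, and in the direction $\partial_c-\sum_{j\in J}\partial_{\xi_j}$.

The derivative of $\Pi$ in any direction integrates to zero along every line in that direction. Fubini's theorem applies by (14) and Cauchy–Schwarz. Hence the conditional expectations of

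$$\widehat g\,t_j\quad(j\notin J)\qquad\text{and}\qquad\widehat g\,\Big(t_0-\sum_{j\in J}t_j\Big)$$

vanish almost surely. This argument requires no smoothness of $\widehat g$. Equation (15) becomes

$$\tau'=\mathbf E[\widehat g\cdot\Phi],\qquad\Phi=\sum_{j\in J}(\beta_j-\bar\beta)t_j+\bar\beta\,t_0.\tag{16}$$

**Step 4: the size of $\Phi$.** The vectors $\beta_{j(s)}$ are independent and centred, with second moment $\tau'$. Thus

$$\mathbf E\sum_{j\in J}|\beta_j-\bar\beta|^2\le\mathbf E\sum_{s=1}^S|\beta_{j(s)}-\bar\beta|^2=(S-1)\tau'.$$

We split $\Phi$ into three parts and bound their $L^2$ norms.

- The part $\sum_{j\in J}(\beta_j-\bar\beta)\xi_j$ has norm at most $\sqrt{(S-1)\tau'/Z}$. This uses $\psi^2\le1$ and the orthonormality of the $\xi_j$ under $\gamma_n$.
- The part $-2\sum_{j\in J}(\beta_j-\bar\beta)\,\partial_j\psi/\psi$ has norm at most $C_2\pi\sqrt{S(S-1)\tau'/Z}$. This uses Cauchy–Schwarz over $J$ and the bound on $\partial_j\psi$. The constant $C_2$ depends only on $\Psi$, and $C_2=0$ in case (b).
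- The part $\bar\beta\,t_0$ has norm at most $\sqrt\tau/L$.

Apply Cauchy–Schwarz to (16), use (14), and let $L\to\infty$. This gives

$$\frac{\tau'}\tau\le\Big(\frac\rho S+\pi\Big)(S-1)\,\frac{(1+C_2\pi\sqrt S)^2}{Z^2}.$$

In case (b) this is the claim. In case (a) the claim follows by passing to the limit along the sequence of partitions. ∎

### A.8 Proof of Theorem 4

We use the notation of Appendix A.3 and put $\bar Y=Y-g$. Each summand of (6) decomposes as

$$\omega^{(r)}(h^{(s)}-h^{(r)})B^{(s)}=g+\bar Y^{(s)}+\eta^{(r)}g+P_{sr},\qquad P_{sr}=\eta^{(r)}\bar Y^{(s)}-y^{(r)}B^{(s)}.$$

The remainder $P_{sr}$ has conditional mean zero given either of its two samples. It is therefore orthogonal to functions of one sample, and to $P_{s'r'}$ whenever $\{s',r'\}\neq\{s,r\}$. It follows that

$$S\operatorname{Var}\widehat g_{\rm w}=\mathbb E|\bar Y+\eta g|^2+\frac{\mathbb E|P_{12}|^2+\mathbb E[P_{12}\cdot P_{21}]}{S-1}.$$

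We bound the three terms in turn. By the triangle inequality and Cauchy–Schwarz,

$$\mathbb E|\bar Y+\eta g|^2\le\Big(\sqrt{Q-|g|^2}+\sqrt\chi\,|g|\Big)^2\le(1+\chi)Q .$$

Next, $\mathbb E[\bar Y\cdot B]=\mathbb E[hW]$ and $\mathbb E[\eta y]=\mathbb E[\omega y]=\mathbb E[hW]/b^2$. These two numbers have the same sign, so

$$\mathbb E|P_{12}|^2=\chi\,\mathbb E|\bar Y|^2+\tau\,\mathbb Ey^2-2\,\mathbb E[\eta y]\,\mathbb E[\bar Y\cdot B]\le(1+2\chi)Q .$$

Finally, $|\mathbb E[y\bar Y]|\le Q/b$ by Cauchy–Schwarz, and $|\mathbb E[\eta B]|\le\sqrt{\lambda\chi}$ by Lemma 1. Together with (11), these give

$$\mathbb E[P_{12}\cdot P_{21}]=|\mathbb E[\eta Y]|^2+|\mathbb E[yB]|^2-2\,\mathbb E[y\bar Y]\cdot\mathbb E[\eta B]\le(\sqrt\chi+\sqrt\nu)^2Q\le2\kappa\nu Q .$$

Since $\chi\le\kappa\nu$ and $S\ge2$,

$$S\operatorname{Var}\widehat g_{\rm w}\le\Big(1+\kappa\nu+\frac{1+4\kappa\nu}{S-1}\Big)Q\le\frac S{S-1}(1+3\kappa\nu)\,Q .$$

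Lemma 2 now yields

$$S\operatorname{Var}\widehat g_{\rm w}\le\frac S{S-1}\cdot\frac{1+3\kappa\nu}{1-13\kappa\nu}\,V^*\le\frac S{S-1}\cdot\frac{N+2\kappa}{N-14\kappa}\,V^*,$$

which is the claim. ∎

## B Gaussians

### B.1 Proof of Proposition 3(a)

Here $W=R$, so $H=D/(D-2)$ for $D\ge3$ and $H=\infty$ otherwise. Theorem 1 gives the lower bounds on $r^*$.

For the upper bound, let $D\ge3$. Write $f-m=f_{\rm e}+f_{\rm o}$, with $f_{\rm e}$ even and $f_{\rm o}$ odd under $\epsilon\mapsto-\epsilon$. Then $\mathbb Ef_{\rm e}=0$ and $\delta_i=\mathbb E[f_{\rm e}\epsilon_i^2]$. Moreover,

$$V_0=\mathbb E[f_{\rm e}^2R]+\operatorname{Var}(f_{\rm o}\epsilon)\ge\mathbb E[f_{\rm e}^2R].$$

Fix a unit vector $u$. Put $X=\sum_iu_i\epsilon_i^2$ and $k=\sum_iu_i$, so that $k^2\le D$. For every $c\in\mathbb R$,

$$(u\cdot\delta)^2=\big(\mathbb E[f_{\rm e}(X-c)]\big)^2\le V_0\,\mathbb E\frac{(X-c)^2}R .$$

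The variables $X/R$ and $R$ are independent, and $\mathbb EX^2=k^2+2$. Hence $\mathbb E[X/R]=k/D$ and $\mathbb E[X^2/R]=(k^2+2)/(D+2)$. Using $\mathbb E[1/R]=1/(D-2)$, we obtain

$$\min_c\mathbb E\frac{(X-c)^2}R=\frac{k^2+2}{D+2}-\frac{k^2(D-2)}{D^2}=\frac2{D+2}+\frac{4k^2}{D^2(D+2)}\le\frac2D .$$

Thus $\Delta=|\delta|^2\le\frac2D(V^*+\Delta)$, that is, $\Delta\le\frac2{D-2}V^*$. ∎

### B.2 Proof of Proposition 3(b)

The lower bound is (8) with $\alpha=1/4$.

For the upper bound, we may assume $m=0$. Put $U=\sum_j\epsilon_j^4$, so that $4W-\tau=2U$. By (3) and (4), the inequality $S\operatorname{Var}\widehat g_{\rm VarGrad}\le\frac{S+3}{S-1}V^*$ is equivalent to

$$(S+3)\Delta+5|g|^2\le2\,\mathbb E[f^2U].\tag{17}$$

Both $\Delta$ and $|g|^2$ are suprema of $(\mathbb E[fX])^2$ over sums $X=\sum_iu_iX_i$ as in Appendix A.1, with $|u|=1$. Each such $X$ is a polynomial of degree at most $4$ in $\epsilon$. Since $\lambda=2$ and $\kappa=15$, (9) gives $\mathbb EX^2\le28$.

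Gaussian hypercontractivity states that $\|X\|_4\le3^{k/2}\|X\|_2$ for polynomials of degree at most $k$ (Janson, 1997, Chapter 5). Hence $\|X\|_4^2\le81\cdot28$. Also $U\ge R^2/D$, so for $D\ge16$,

$$\mathbb EU^{-2}\le\frac{D^2}{(D-2)(D-4)(D-6)(D-8)}\le\frac{16}{D^2}.$$

Two applications of Cauchy–Schwarz give

$$(\mathbb E[fX])^2\le\mathbb E[f^2U]\;\|X\|_4^2\,\|1/U\|_2\le\frac{9072}D\,\mathbb E[f^2U].$$

Therefore (17) holds when $D\ge4536\,(S+8)$. Since $S+8\le5S$, the claim follows. We have not tried to optimise $c_0$. ∎

### B.3 Individual Coordinates Need Not Improve

Let $q_\phi=\mathcal N(\phi,I_D)$, evaluated at $\phi=0$, so that $B=z$ and $\kappa=3$. Put $A=\{|z_1|\le1\}$ and $\pi=q(A)<0.69$. For $L>0$, consider the model with $p(x)=1$ and

$$p(z\mid x)=\frac{q(z)\,e^{-L1_A(z)}}{Z_L},\qquad Z_L=1-\pi+\pi e^{-L}<1 .$$

The density ratio $q(z)/p(z\mid x)$ is less than $e^L$. We have $m=\mathrm{KL}=\pi L+\log Z_L$. This vanishes at $L=0$ and has derivative $\pi(1-e^{-L}/Z_L)>0$. So it is strictly increasing in $L$, and $0<m<0.69L$.

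With $\gamma_1$ the standard normal density,

$$\delta_1=L\,\mathbb E[(z_1^2-1)1_A]=-2\gamma_1(1)L<-0.48L .$$

Applying (2) and (4) to the first coordinate alone gives, for every $S\ge2$ and every $D$,

$$S\big(\operatorname{Var}\widehat g_{{\rm Reinforce},1}-\operatorname{Var}\widehat g_{{\rm VarGrad},1}\big)\le m(m+2\delta_1)<0 .$$

Taking $L=2-1/D$ makes the KL divergence strictly increasing in $D$, with a density ratio that is bounded uniformly in $D$. Taking $L=D$ makes the KL divergence tend to infinity. In both cases VarGrad has strictly larger variance than Reinforce in the first coordinate, for all $S$ and $D$.
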